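# High-order Cramér–Rao bounds and minimum-variance node selection in abstracted linear dynamic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A module in a linear dynamic network can usually be identified from many different sets of measured nodes, the other nodes being abstracted. We determine how the achievable variance depends on this choice, for networks with known topology, stable and strictly proper rational modules, and full-rank Gaussian noise with a known correlation pattern. For every node set from which the module is identifiable to first order, an explicit expression is derived for the Cramér–Rao bound on its frequency response. It holds at all but finitely many frequencies, with an error that is bounded in all model orders, and it does not require the module to remain invariant. When the unmeasured nodes are independent noise sources, a path condition is shown to be necessary and sufficient for generic first-order identifiability up to finitely many parameters. Any set of available nodes with a finite leading variance term has a unique smallest subset that minimizes this term. Generically this subset is independent of the dynamics, and it can be computed in randomized polynomial time. If all nodes are excited and available, a neighborhood of the module approaches the optimum exponentially fast in its radius, at a rate set by the conditioning of the noise spectrum.

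## 1 Introduction

Interconnected systems are often too large to be instrumented completely, while only one of their components is of interest. In local module identification the topology of a network is known, and a set of node signals has to be chosen from which one module is estimated. One then wants to know which sets can be used, how accurate the result can be, and which set is best.

Weerts et al. (2020) approached the first question through *abstraction*, the elimination of unmeasured nodes from the network equations. Their method unifies immersion (Dankers et al., 2016) and indirect inputs (Linder and Enqvist, 2017), and comes with conditions under which the target module remains invariant. They leave two problems open: to treat node sets for which the module is not invariant, and to select the set that gives the smallest variance. Several lines of work bear on these problems.

- Identifiability has been characterized for fully excited networks by Hendrickx et al. (2019). For partial excitation and measurement, Shi et al. (2023) give sufficient path conditions in which noise serves as excitation. Legat and Hendrickx (2020) give a rank test for local identifiability from the responses to external excitation, and Hansson (2026) shows that this does not imply global identifiability.
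- Ramaswamy and Van den Hof (2021) construct predictor models with maximum likelihood properties for particular node sets under correlated noise.
- The high-order variance expression of Ljung (1985) has multivariable and closed-loop versions (Zhu, 1989; Gevers et al., 2001). Variance results also exist for multi-input, cascaded and multi-output systems (Gevers et al., 2006; Wahlberg et al., 2009; Everitt et al., 2017), with a geometric framework in Hjalmarsson and Mårtensson (2011).
- In static models, residuals can serve as instruments (Hausman et al., 1987). Half-trek criteria give sufficient conditions for this (Foygel et al., 2012; Barber et al., 2022), and have been transferred to spectra (Reiter et al., 2024). Optimal sets of variables in acyclic causal models are studied by Henckel et al. (2022) and Guo et al. (2023).

To our knowledge, no variance expression is available for an arbitrary topology and an arbitrary set of measured nodes. Two features make this case different from the classical ones. The modules around the abstracted nodes are in general not identifiable, so that the information matrix is singular. Moreover, abstraction leaves structure in the noise *spectrum* that need not appear as zeros in a noise filter.

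In this paper we derive such an expression and use it to solve the selection problem at leading order in the model orders. The analysis concerns first-order identifiability and Cramér–Rao bounds. Global uniqueness of estimates is not claimed.

Section 2 defines the setting, and Section 3 gives the variance expression. A path condition for its finiteness follows in Section 4, and examples in Section 5. Node selection is treated in Section 6. All proofs are in the Appendix.

## 2 Dynamic network definition

### 2.1 Network and abstraction

The node signals $w_k$, $k\in\mathcal L=\{1,\dots,L\}$, satisfy

$$w(t)=G(q)w(t)+Rr(t)+v(t), \tag{1}$$

with $q^{-1}$ the delay operator. The following is assumed throughout.

- The module $G_{ba}$ is zero unless $(b,a)\in\mathcal E$, and there are no self-loops. The modules are rational, strictly proper and stable, and $T=(I-G)^{-1}$ is stable.
- The noise $v$ is stationary and Gaussian with zero mean. Its spectrum $\Phi$ is rational and positive definite on the unit circle. We have $\Phi_{bl}=0$ unless $(b,l)\in\mathcal B$, where the *noise graph* $\mathcal B$ is a symmetric set of pairs containing the diagonal.
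- The matrix $R$ consists of the columns of the identity indexed by a possibly empty set $\mathcal R$ of excited nodes. The signal $r$ is known, stationary and independent of $v$. Its spectrum $\Phi_r$ is rational, diagonal and positive definite on the unit circle.

The *topology* $(\mathcal E,\mathcal B,\mathcal R)$ is known, and the target module is $G_{ji}$. We write $\mathcal P_b$ for the set of in-neighbors of node $b$, and $\mathcal P_{\mathcal K}=\bigcup_{b\in\mathcal K}\mathcal P_b$. A star denotes conjugate transposition on the unit circle.

Let $\Psi=T\Phi T^*$. All abstractions that retain the nodes in a nonempty set $\mathcal S$ have the same $T_{\mathcal{SR}}$ and $\Psi_{\mathcal{SS}}$, and these matrices determine the distribution of $w_{\mathcal S}$ given $r$. The results below therefore apply to every abstraction algorithm.

A statement holds for *generic values* if it holds for all values of $(G,\Phi,\Phi_r)$ at one frequency, outside a proper real algebraic subset. A network is *generic* if its values avoid this subset at some frequency, and hence at all but finitely many.

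### 2.2 Model structures

Near the true network, a model structure is described by the directions in which it can move. We write these as $G+\varepsilon\Gamma$ and $\Phi+\varepsilon(\Delta+\Delta^*)$. Here $\Gamma$ is strictly causal and supported on $\mathcal E$, while $\Delta$ is causal and supported on $\mathcal B$. The derivatives of $\Psi_{\mathcal{SS}}$ and $T_{\mathcal{SR}}$ with respect to $\varepsilon$ are $X+X^*$ and $Y$, where

$$X=[T(\Gamma\Psi+\Delta T^*)]_{\mathcal{SS}},\qquad Y=[T\Gamma T]_{\mathcal{SR}}. \tag{2}$$

The free entries of $\Gamma$ and $\Delta$ are indexed by $\nu\in\mathcal U$, and the target has index $0$. We consider model structures with directions

$$\Gamma_{ba}=z^{-1}f_\nu(z)\theta_\nu(z),\qquad \Delta_{bl}=f_\nu(z)\theta_\nu(z). \tag{3}$$

Each $\theta_\nu$ is a polynomial in $z^{-1}$ with $n_\nu$ free coefficients. Each $f_\nu$ is a fixed real rational filter that is causal and stable, with a causal and stable inverse. The numbers $n_\nu$ are called the *orders*, and $n_\nu=0$ means that the entry is not varied.

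For example, a module $q^{-1}B/F$ with coprime polynomials, a denominator of the true degree and a numerator of increasing degree has this form. In that case $f_\nu=F^{-2}$, and $n_\nu$ is the number of parameters.

The Fisher information per sample of $(w_{\mathcal S},r)$ is the matrix $\mathcal I$ given, for real $\theta$, by (Whittle, 1953; Ljung, 1999)

$$\theta^T\mathcal I\theta=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\tfrac12\operatorname{tr}\big[(\Psi_{\mathcal{SS}}^{-1}(X+X^*))^2\big]+\operatorname{tr}\big[\Psi_{\mathcal{SS}}^{-1}Y\Phi_rY^*\big]\Big)d\omega. \tag{4}$$

Since $\mathcal I$ may be singular, we write the Cramér–Rao bound as

$$\mathrm{CRB}_{\mathcal S}(\omega)=\sup_{\theta}\frac{|\Gamma_{ji}(e^{\mathrm i\omega})|^2}{\theta^*\mathcal I\theta}\in[0,\infty], \tag{5}$$

where $\theta$ is complex and $0/0=0$. For data length $N$, the quantity $\mathrm{CRB}_{\mathcal S}/N$ bounds the asymptotic variance of regular estimators of $G_{ji}(e^{\mathrm i\omega})$ from below. Maximum likelihood attains it under the usual identifiability and regularity conditions. The bound for an impulse response coefficient is defined in the same way.

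**Definition 1 (first-order identifiability).** Consider all directions $(\Gamma,\Delta)$ whose impulse responses grow at most polynomially, and for which the two-sided impulse responses of $X+X^*$ and $Y$ vanish. The *ambiguity space* $\mathcal N_{\mathcal S}$ consists of their entries $\Gamma_{ji}$. The target is *first-order identifiable* from $\mathcal S$ if $\mathcal N_{\mathcal S}=\{0\}$. □

## 3 Variance of a module in an abstracted network

### 3.1 The variance expression

The central quantity is defined by a least squares problem at a single frequency.

**Definition 2 (variance factor).** Let $0\in\mathcal W\subseteq\mathcal U$, and evaluate $T$, $\Psi$ and $\Phi_r$ at $e^{\mathrm i\omega}$. Define $V_{\mathcal S}^{\mathcal W}(\omega)\in(0,\infty]$ by

$$\frac1{V_{\mathcal S}^{\mathcal W}(\omega)}=\min\Big(\operatorname{tr}\big[\Psi_{\mathcal{SS}}^{-1}X\Psi_{\mathcal{SS}}^{-1}X^*\big]+\operatorname{tr}\big[\Psi_{\mathcal{SS}}^{-1}Y\Phi_rY^*\big]\Big). \tag{6}$$

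Here $X$ and $Y$ are given by (2), and the minimum is over constant complex matrices $\Gamma,\Delta$ that vanish outside $\mathcal W$ and satisfy $\Gamma_{ji}=1$. The *variance factor* is $V_{\mathcal S}=V_{\mathcal S}^{\mathcal U}$. □

The two definitions are related as follows.

**Proposition 1.** *For every network and every $\mathcal S$, exactly one of the following holds.*

1. *$V_{\mathcal S}$ is finite at all but finitely many frequencies, and $\dim\mathcal N_{\mathcal S}<\infty$.*
2. *$V_{\mathcal S}$ is infinite at all but finitely many frequencies, and $\dim\mathcal N_{\mathcal S}=\infty$. Once all orders are large enough, $\mathrm{CRB}_{\mathcal S}$ is also infinite at all but finitely many frequencies.*

*Moreover, $\mathcal N_{\mathcal S}=\{0\}$ if and only if the Cramér–Rao bound of each impulse response coefficient of $G_{ji}$ is bounded over all orders.*

**Proof:** See the Appendix. □

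In case 1 we simply say that $V_{\mathcal S}$ is finite. The last statement shows that Definition 1 is the natural requirement for a variance analysis with flexible models. Nothing more is needed for the main result.

**Theorem 1.** *Let the target be first-order identifiable from $\mathcal S$, and put $\mathcal W_k=\{\nu:n_\nu\ge k\}$. For all but finitely many $\omega$ there is a constant $C$, independent of all orders, such that*

$$\Big|\,\mathrm{CRB}_{\mathcal S}(\omega)-\sum_{k=1}^{n_0}V_{\mathcal S}^{\mathcal W_k}(\omega)\Big|\le C. \tag{7}$$

*In particular, if all orders equal $n$, then*

$$\mathrm{CRB}_{\mathcal S}(\omega)=n\,V_{\mathcal S}(\omega)+O(1). \tag{8}$$

*If it is only assumed that $V_{\mathcal S}$ is finite, then there is a $k_0$, independent of the orders, such that (7) holds when the first $k_0$ impulse response coefficients of $G_{ji}$ are known.*

**Proof:** See the Appendix. □

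Thus the $k$-th parameter of the target contributes the variance that it would have if all entries of order below $k$ were known. The other modules need not be identifiable, and no abstraction has to leave $G_{ji}$ invariant.

**Remark 1.** The information (4) contains $X+X^*$, whereas (6) contains $X$ itself. Causal changes at large lags affect a cross-covariance function at large positive lags through $X$, and at large negative lags through $X^*$. The two effects can therefore be separated, and an absent correlation between two noises supplies an equation for *each* of the two nodes. A method that treats frequencies separately has only one equation for the pair.

First-order identifiability can often be verified directly.

**Proposition 2.** *The target is first-order identifiable from $\mathcal S$ in each of the following situations.*

- *(a) $V_{\mathcal S}$ is finite when $\mathcal B$ is replaced by the set of all pairs.*
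- *(b) $\mathcal S=\mathcal L$, $V_{\mathcal L}$ is finite, and the true spectrum is $\Phi=H\Lambda H^*$. Here $\Lambda$ is constant, $H$ and $H^{-1}$ are rational, causal, stable and block diagonal, and $\mathcal B$ is a union of blocks of the same partition.*

**Proof:** See the Appendix. □

Situation (a) occurs whenever $G_{ji}$ is given by a rational formula in $T_{\mathcal{SR}}$ that is valid near the true network. This includes invariant abstractions whose equation is determined by the responses to $r$. In (b), a diagonal $H$ is compatible with every noise graph.

### 3.2 Interpretation through instruments

Fix $\omega$. Let $\mathcal H$ be the space of complex linear combinations of the signals $v$ and $r$, with the cross-spectrum $\langle x,y\rangle=\Phi_{xy}(\omega)$ as inner product. Both $(v,r)$ and $(w,r)$ are bases of $\mathcal H$. Put $\eta=\Phi^{-1}v$. Then $\langle\eta_l,x\rangle=0$ means that $v_l$ does not occur in the expansion of $x$ in $(v,r)$.

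**Definition 3 (instrument vector).** An *instrument vector* is a $\zeta\in\mathcal H^L$ with $\langle w_i,\zeta_j\rangle=1$ and

$$\langle w_a,\zeta_b\rangle=0\ \text{ for }(b,a)\in\mathcal E\setminus\{(j,i)\},\qquad \langle\eta_l,\zeta_b\rangle=0\ \text{ for }(b,l)\in\mathcal B.$$

Its *support* consists of the nodes $k$ for which $[(I-G)^*\zeta]_k\ne0$, or for which $w_k$ occurs in the expansion of some $\zeta_b$ in $(w,r)$. Its *cost* is

$$\|\zeta\|_\Phi^2=\sum_{b,c}\Phi_{bc}\langle\zeta_c,\zeta_b\rangle. \qquad\square$$

An instrument vector defines an estimating equation: correlate the residual of node $b$ with $\zeta_b$, and sum over $b$. The support is the set of nodes that occur in this equation.

**Proposition 3.** *$V_{\mathcal S}(\omega)$ is the smallest cost of an instrument vector with support in $\mathcal S$. It is infinite if there is no such vector.*

**Proof:** See the Appendix. □

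If all $\zeta_b$ are multiples of one signal, the estimating equation uses a single linear combination of the network equations from which the unmeasured nodes have disappeared. This is one row of an abstraction in the sense of Weerts et al. (2020). In general the optimum combines several such rows.

If $v_j$ is uncorrelated with the other noises and $\{j\}\cup\mathcal P_j\subseteq\mathcal S$, only $\zeta_j$ is needed. Then $V_{\mathcal S}$ is $\Phi_{jj}$ divided by the spectrum of the part of $w_i$ that is uncorrelated with $v_j$ and with the other in-neighbors. In this case (8) reduces to the classical expression of Ljung (1985).

## 4 A path condition for a finite variance factor

Finiteness of $V_{\mathcal S}$ is a rank condition on (2). In general it includes the question whether an entry of a generic low-rank matrix is locally determined by given other entries (Singer and Cucuringu, 2010). To see this, take a complete noise graph, and connect excited sources to measured sinks through a layer of unmeasured nodes and through some direct modules. A path condition is available, however, when the unmeasured nodes act only as confounders.

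Call an unmeasured node a *noise source* if it has no in-neighbors, is not excited, and is connected to no other node in $\mathcal B$. Extend the network graph by a copy $k'$ of every node $k$, and add the edges

- $k'\to m$ for every $(m,k)\in\mathcal B$, including $k'\to k$;
- $l'\to k'$ for every module from an unmeasured node $k$ to a node $l$.

Define the set of starting vertices

$$\mathcal Y_j=\mathcal R\cup\{l':l\in\mathcal S,\ (j,l)\notin\mathcal B\}.$$

Let $\pi(\mathcal P)$ be the largest number of vertex-disjoint paths from $\mathcal Y_j$ to $\mathcal P$ in the extended graph. A single vertex counts as a path.

**Theorem 2.** *Let $i,j\in\mathcal S$, and let every unmeasured node be a noise source. For a generic network, $V_{\mathcal S}$ is finite, or equivalently $\dim\mathcal N_{\mathcal S}<\infty$, if and only if*

$$\pi(\mathcal P_j)=\pi(\mathcal P_j\setminus\{i\})+1. \tag{9}$$

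*If (9) fails, then arbitrarily close to a generic network there are rational networks with the same topology, exactly the same $T_{\mathcal{SR}}$ and $\Psi_{\mathcal{SS}}$, and a different target module.*

**Proof:** See the Appendix. □

Two maximum flow computations decide (9). For $\mathcal S=\mathcal L$ and $\mathcal R=\emptyset$, the paths are the half-treks of Foygel et al. (2012). Their static criterion also requires a recursive ordering of the nodes, and is only sufficient. By the mechanism in Remark 1, no ordering appears in (9).

## 5 The variance expression applied to example networks

**Example 1 (the price of an indirect observation).** Consider the parallel path example of Weerts et al. (2020), with uncorrelated noises added:

$$\begin{aligned}w_i&=r_i+v_i, & w_u&=G_{ui}w_i+r_u+v_u,\\ w_l&=G_{lu}w_u+v_l, & w_j&=G_{ji}w_i+G_{ju}w_u+v_j.\end{aligned}$$

All modules are nonzero. Write $\phi_k=\Phi_{kk}$, and let $\rho$ be the spectrum of $r_u$. Proposition 2(a) applies whether $w_u$ is measured or is observed through $w_l$. In the first case,

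$$V_{\{i,j,u\}}=\phi_j\Big(\frac1{\Phi_{w_i}}+\frac{|G_{ui}|^2}{\rho+\phi_u}\Big).$$

In the second case, divide $w_l$ by $G_{lu}$ and $w_j$ by $G_{ju}$. The scaled noises have spectra $\alpha=\phi_l/|G_{lu}|^2$ and $\beta=\phi_j/|G_{ju}|^2$. We may take $\zeta_i=0$, and Definition 3 then leaves

$$\zeta_j=\frac{w_i}{\Phi_{w_i}}+xr_u+y(v_u+v_l),\qquad \zeta_l=-\frac{w_i}{\Phi_{w_i}}-xr_u-y(v_u+v_j),$$

together with $\zeta_u=\zeta_j+\zeta_l$ and $x\rho+y\phi_u=-\overline{G_{ui}}$. With $\gamma=\alpha\beta/(\alpha+\beta)$, the cost is

$$(\alpha+\beta)\big(\Phi_{w_i}^{-1}+|x|^2\rho+2|y|^2(\phi_u+\gamma)\big).$$

Minimizing and scaling back gives

$$V_{\{i,j,l\}}=\Big(\phi_j+\Big|\frac{G_{ju}}{G_{lu}}\Big|^2\phi_l\Big)\Big(\frac1{\Phi_{w_i}}+\frac{|G_{ui}|^2}{\rho+\rho_0}\Big),\qquad \rho_0=\frac{\phi_u^2}{2(\phi_u+\gamma)}. \tag{10}$$

Using only the equation of the invariant abstraction amounts to $y=0$, which replaces $\rho_0$ by zero. The resulting cost diverges as $\rho\to0$, whereas (10) stays bounded. Estimation from that equation alone can thus lose an arbitrarily large factor in the leading variance term. Note that the constant in (7) depends on $\rho$. □

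**Example 2 (two confounded modules without excitation).** Let

$$w_2=v_2,\qquad w_1=G_{12}w_2+v_1,\qquad w_3=G_{32}w_2+v_3.$$

All nodes are measured, and the only structural knowledge of the noise is that $\Phi_{13}=0$. Assume that $\Phi_{12}$ and $\Phi_{23}$ have no zeros on the unit circle. A direction is invisible precisely when

$$\Gamma_{12}\Phi_{23}+\Gamma_{32}^*\Phi_{12}=0. \tag{11}$$

At a single frequency this is one equation in two unknowns, so neither module is determined by the spectrum at that frequency. Nevertheless (9) holds for $G_{12}$ through the path $3'\to2$. The only instrument is a multiple of $v_3$, and

$$V_{\mathcal L}=\Phi_{11}\Phi_{33}/|\Phi_{23}|^2.$$

To solve (11), factor $\Phi_{12}/\Phi_{23}=z^{-m}h_+h_-$ with $h_+^{\pm1}$ causal and $h_-^{\pm1}$ anticausal. Then $\Gamma_{12}/h_+=-z^{-m}h_-\Gamma_{32}^*$, and both sides are combinations of $z^{-1},\dots,z^{-(m-1)}$. Hence

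$$\dim\mathcal N_{\mathcal L}=\max(m-1,0).$$

For $m\le1$, which includes white noise, (8) holds. The integer $m$ is unchanged by small perturbations of $\Phi$. Consequently no condition on the topology alone can characterize $\mathcal N_{\mathcal S}=\{0\}$ for generic networks, and the finite-dimensional ambiguity in Theorem 2 cannot be removed. Similar ambiguities are known in errors-in-variables models (Anderson and Deistler, 1984). □

## 6 Node selection strategy

### 6.1 The optimal set of nodes

Let $\mathcal A$ be the set of nodes that can be measured. Form an undirected graph from $\mathcal B$ by joining every node outside $\mathcal A$ to each of its out-neighbors. Let $\mathcal K$ be the connected component of $j$ in this graph.

**Theorem 3.** *Suppose that $V_{\mathcal A}$ is finite for generic values. There is a unique set $\mathcal S^\circ\subseteq\mathcal A$, depending only on the topology, the target and $\mathcal A$, such that for generic values and all $\mathcal S\subseteq\mathcal A$,*

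$$V_{\mathcal S}\ge V_{\mathcal A},\qquad\text{with equality if and only if }\ \mathcal S\supseteq\mathcal S^\circ. \tag{12}$$

*This set can be computed in randomized polynomial time, and it satisfies*

$$\mathcal S^\circ\subseteq\mathcal A\cap(\mathcal K\cup\mathcal P_{\mathcal K}). \tag{13}$$

*Equality holds in (13) in each of the following situations.*

- *(a) $\{j\}\cup\mathcal P_j\subseteq\mathcal A$, and $j$ is connected to no other node in $\mathcal B$.*
- *(b) $\mathcal A=\mathcal R=\mathcal L$, and $j$ is the only out-neighbor of $i$ in $\mathcal K$.*

**Proof:** See the Appendix. □

To compute $\mathcal S^\circ$, draw random values for $(G,\Phi,\Phi_r)$, minimize the cost in Proposition 3 for the set $\mathcal A$, and return the support of the minimizer. No knowledge of the true dynamics is needed. Reading off the informative variables from an optimal estimating equation is also the approach of Guo et al. (2023) in static nonparametric models.

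Consider a generic network, equal orders $n$, and a set $\mathcal S\subseteq\mathcal A$ from which the target is first-order identifiable. By Theorems 1 and 3, at all but finitely many frequencies the excess $\mathrm{CRB}_{\mathcal S}-\mathrm{CRB}_{\mathcal A}$ is bounded in $n$ if $\mathcal S\supseteq\mathcal S^\circ$, and grows linearly otherwise. Nodes outside $\mathcal S^\circ$ can only serve to remove a finite-dimensional ambiguity or to reduce the bounded term.

In situation (a), abstracting any in-neighbor of $w_j$ strictly increases the variance factor, however many indirect observations replace it.

### 6.2 Nearly optimal local sets

In situation (b), $\mathcal S^\circ$ can be the entire network, even if each noise is correlated with at most two others. The benefit of distant nodes is small, however. Let $\mathcal K_d$ be the set of nodes within distance $d$ of $j$ in the noise graph.

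**Theorem 4.** *Let all nodes be excited. At a given frequency, let $\kappa$ be the condition number of $\Phi$, and let $\Phi\le\mu\Phi_r$. For $d\ge1$ put $\mathcal S_d=\mathcal K_{2d+1}\cup\mathcal P_{\mathcal K_{2d+1}}$. Then the target is first-order identifiable from $\mathcal S_d$, and*

$$V_{\mathcal L}\le V_{\mathcal S_d}\le\Big(1+16\kappa^3(1+\mu)^2\lambda^{2d}\Big)V_{\mathcal L},\qquad\lambda=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{14}$$

**Proof:** See the Appendix. □

The bound depends neither on the size of the network nor on the module gains. If $\kappa$, $\mu$ and the degrees of both graphs are bounded, a fixed number of sensors comes within any prescribed factor $1+\varepsilon$ of the variance factor for full measurement.

## 7 Conclusions

For every set of measured nodes from which a target module is first-order identifiable, the Cramér–Rao bound has been determined up to a term that is bounded in the model orders. This makes it possible to compare node sets regardless of whether the module remains invariant. The sets with the smallest leading term are generically those that contain one particular set, which can be found from the topology. When the unmeasured nodes are noise sources, a path condition decides whether the leading term is finite.

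The bounded term has not been estimated explicitly, and for low-order models it may affect the ranking of node sets. It also remains to construct globally convergent algorithms that attain the bound for general topologies.

## 8 Appendix

### 8.1 Preliminaries

Factor $\Psi_{\mathcal{SS}}=WW^*$ and $\Phi_r=W_rW_r^*$, with real rational factors that have no poles or zeros on the unit circle. Let $\mathbb E$ be the space of matrix pairs $F=(F_1,F_2)$ of the sizes of $(X,Y)$. It has the Frobenius inner product $(\cdot,\cdot)$, linear in the first argument, and norm $|\cdot|$. Through (2) and (3), define

$$J\theta=\big(W^{-1}XW^{-*},\ W^{-1}YW_r\big).$$

The matrix $J(z)$ is rational, has no poles on the circle, and has columns $J_\nu$. We have $\Gamma_{ji}=g\theta_0$ with $g=z^{-1}f_0$.

In Sections 8.1–8.3, $\langle\cdot,\cdot\rangle$ is the normalized $L^2$ inner product on the circle, and $H^2$ is the subspace of causal functions. The complex-linear map $(\sigma F_1)(z)=F_1(1/z)^T$ is a unitary involution. Define

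$$[F,F']=\langle F,F'\rangle+\langle\sigma F_1,F_1'\rangle.$$

This Hermitian form is nonnegative, because $[F,F]=\frac12\|F_1+\sigma F_1\|^2+\|F_2\|^2$. By (4),

$$\theta^*\mathcal I\theta=[J\theta,J\theta]. \tag{15}$$

Indeed, both sides are Hermitian forms with real matrices, and they agree for real $\theta$.

Write $\xi=e^{\mathrm i\omega}$. Definition 2 and least squares duality give, at $z=\xi$,

$$V_{\mathcal S}^{\mathcal W}=\sup_{a\in\mathbb C^{\mathcal W}}\frac{|ga_0|^2}{|Ja|^2}=\min\big\{|m|^2:(J_0,m)=g,\ (J_\nu,m)=0\text{ for }\nu\in\mathcal W\setminus\{0\}\big\}. \tag{16}$$

Call $J_0$ *independent* if it is not a combination of the other columns with rational coefficients. Apart from finitely many frequencies, $V_{\mathcal S}$ is finite if $J_0$ is independent, and infinite otherwise.

**Lemma 1.** *Let $\mathcal F$ be a finite set of rational $\mathbb E$-valued functions without poles on the circle. Let $F^{(k)}\in\mathcal F\cup\{0\}$ vanish for $k<0$ and for large $k$, and change with $k$ at most $|\mathcal U|+2$ times. Then $F=\sum_k(\xi/z)^kF^{(k)}$ satisfies*

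$$[F,F]=\sum_k|F^{(k)}(\xi)|^2+O(1),$$

*where the error bound depends only on $\mathcal F$ and $|\mathcal U|$.*

**Proof:** We have

$$\langle F,F\rangle=\sum_{k,k'}\xi^{k-k'}\langle z^{-(k-k')}F^{(k)},F^{(k')}\rangle.$$

The inner products are Fourier coefficients of finitely many rational functions, so they decay exponentially in $|k-k'|$. Replacing $F^{(k')}$ by $F^{(k)}$ turns the sum into $\sum_k|F^{(k)}(\xi)|^2$. For each $d$, this affects at most $(|\mathcal U|+2)|d|$ terms with $k-k'=d$. The total change is therefore bounded. The terms of $\langle\sigma F_1,F_1\rangle$ decay exponentially in $k+k'$, with $k,k'\ge0$, so their sum is bounded too. □

**Lemma 2.** *Let $J_0$ be independent. Then $\dim\mathcal N_{\mathcal S}<\infty$, and the following statements hold.*

1. *Let $\mathcal N_{\mathcal S}=\{0\}$, and let $\ell(\theta)$ be a combination of finitely many coefficients of $\theta_0$. There is an $F^\ell$ with exponentially decaying Fourier coefficients such that $\ell(\theta)=[J\theta,F^\ell]$ for all polynomial $\theta$.*
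2. *If $\mathcal N_{\mathcal S}\neq\{0\}$, then for some coefficient $\ell(\theta)$ of $\Gamma_{ji}$ the ratio $|\ell(\theta)|^2/[J\theta,J\theta]$ is unbounded over polynomial $\theta$.*

**Proof:** Clear the denominators of $J$ and take the Smith form in $z^{-1}$. Separating the zeros on the circle gives $J=QDE$, where

- $Q$ is rational, with no poles and with full column rank on the whole circle;
- $D$ is a diagonal polynomial matrix, all of whose zeros lie on the circle;
- $E$ consists of the first rows of a unimodular polynomial matrix $\tilde E$.

The remaining columns of $\tilde E^{-1}$ lie in the kernel of $J$. By independence, their target entries are zero. Hence $\theta_0=hE\theta$ for a polynomial row $h$. With $x=DE\theta$, we obtain

$$J\theta=Qx,\qquad\theta_0=hD^{-1}x, \tag{17}$$

where $D^{-1}$ is expanded in powers of $z^{-1}$.

Define the nonnegative operator $B$ on vector-valued $H^2$ by $\langle x,Bx'\rangle=[Qx,Qx']$. It is the sum of the Toeplitz operator with positive definite symbol $Q^*Q$ and a Hankel operator with exponentially decaying entries. The former is invertible and the latter is compact. Thus $B$ has a finite-dimensional kernel and closed range. Moreover, $x\in\ker B$ precisely when $F=Qx$ satisfies $F_1+\sigma F_1=0$ and $F_2=0$.

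We claim that the complex span of $\mathcal N_{\mathcal S}$ is

$$\{ghD^{-1}x:x\in\ker B\}. \tag{18}$$

If $x\in\ker B$, then $\theta=\tilde E^{-1}\operatorname{col}(D^{-1}x,0)$ is causal, grows at most polynomially, and satisfies $J\theta=Qx$. This gives one inclusion. Conversely, let $\theta$ describe a direction as in Definition 1, and put $F=J\theta$. The sequence $F_1$ decays exponentially at negative lags, and $\sigma F_1$ does so at positive lags. Since $F_1=-\sigma F_1$ and $F_2=0$, the sequence $F$ decays exponentially in both directions. Therefore $x=DE\theta=(Q^*Q)^{-1}Q^*F$ lies in $H^2$, and so in $\ker B$. This proves (18) and the finiteness of the dimension.

By (17), each functional $\ell$ in the lemma has the form $\langle x,y\rangle$ with $y$ a polynomial vector. If $\mathcal N_{\mathcal S}=\{0\}$, then $y\perp\ker B$, so that $y=Bx^\ell$ for some $x^\ell\in H^2$. Take $F^\ell=Qx^\ell$. The causal part of $Q^*Qx^\ell$ is $y$ minus the Hankel term, and it decays exponentially. The anticausal part decays exponentially because $x^\ell$ is causal. Multiplication by $Q(Q^*Q)^{-1}$ shows that $F^\ell$ decays exponentially, which proves statement 1.

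If $\mathcal N_{\mathcal S}\ne\{0\}$, some coefficient of $\Gamma_{ji}$ is nonzero at some $x\in\ker B$. The diagonal entries of $D$ are outer functions, so the vectors $DE\theta$ with polynomial $\theta$ are dense in $H^2$. Approximating $x$ by such vectors proves statement 2. □

### 8.2 Proof of Proposition 1

If $J_0$ is independent, case 1 and the final equivalence follow from Lemma 2, (15) and the Cauchy–Schwarz inequality.

Otherwise there is a real polynomial vector $\theta$ with $J\theta=0$ and $\theta_0\ne0$. Its shifts $z^{-k}\theta$ show that $\mathcal N_{\mathcal S}$ is infinite-dimensional. For sufficiently large orders, $\theta$ is a null vector of $\mathcal I$. The bound is then infinite at every frequency with $\theta_0(\xi)\ne0$, and also for some impulse response coefficient. □

### 8.3 Proof of Theorem 1

The column $J_0$ is independent by Proposition 1. Let $\Sigma$ denote the sum in (7).

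*Lower bound.* For each $\mathcal W$, scale a maximizer $a^{\mathcal W}$ in (16) such that

$$g(\xi)a_0^{\mathcal W}=|J(\xi)a^{\mathcal W}|^2=V_{\mathcal S}^{\mathcal W}(\omega).$$

The vector $\theta=\sum_{k=1}^{n_0}(\xi/z)^{k-1}a^{\mathcal W_k}$ respects all orders, and gives $\Gamma_{ji}(\xi)=\Sigma$. By Lemma 1, $[J\theta,J\theta]\le\Sigma+C$. Hence

$$\mathrm{CRB}_{\mathcal S}\ge\Sigma^2/(\Sigma+C)\ge\Sigma-C.$$

*Upper bound.* The minimizer in (16) is $m^{\mathcal W}=\bar g\,\Pi J_0/|\Pi J_0|^2$, where $\Pi$ projects onto the orthogonal complement of the other columns in $\mathcal W$. Since $\bar z=1/z$ on the circle, $m^{\mathcal W}$ agrees with a rational function except at finitely many points.

Choose a nonzero Laurent polynomial $p$ such that, for all $\mathcal W$ and $\nu$, the function $\bar p\,m^{\mathcal W}$ has no poles on the circle, and

$$a_\nu^{\mathcal W}(z)=p\cdot(J_\nu,m^{\mathcal W}),\qquad b_\nu^{\mathcal W}(z)=p\cdot\big(\sigma(J_\nu)_1,m_1^{\mathcal W}\big)$$

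are Laurent polynomials. Let all their exponents lie in $[-c,c]$. Note that $a_0^{\mathcal W}(z)=pg$, and that $a_\nu^{\mathcal W}(z)=0$ for the other $\nu\in\mathcal W$. We exclude the exceptional points above and the zeros of $p$.

The number $[J\theta,z^{-(c+k)}\bar p\,m^{\mathcal W_k}]$ is the coefficient of $z^{-(c+k)}$ in

$$\sum_\nu\theta_\nu(z)a_\nu^{\mathcal W_k}(z)+\sum_\nu\theta_\nu(1/z)b_\nu^{\mathcal W_k}(z).$$

Let $1\le k\le n_0$. The second sum has no exponent below $-c$, so it does not contribute. Neither do the terms with $\nu\notin\mathcal W_k$ in the first sum, because $n_\nu<k$. What remains is exactly the coefficient of $z^{-(c+k)}$ in $p\Gamma_{ji}$.

All exponents of $p\Gamma_{ji}$ lie in $[-c-n_0+1,c]$. Summing its coefficients at $z=\xi$ therefore gives

$$\Gamma_{ji}(\xi)=\ell(\theta)+[J\theta,F],\qquad F=\sum_{k=1}^{n_0}(\xi/z)^{c+k}\,\frac{\bar p\,m^{\mathcal W_k}}{\overline{p(\xi)}}.$$

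Here $\ell$ collects the exponents in $[-c,c]$. It is a fixed combination of the first $2c+1$ coefficients of $\theta_0$.

By Lemma 2 and the Cauchy–Schwarz inequality,

$$\mathrm{CRB}_{\mathcal S}\le[F+F^\ell,F+F^\ell].$$

Lemma 1 gives $[F,F]=\Sigma+O(1)$. The terms of $[F^\ell,F]$ decay exponentially in $k$, so this cross term is bounded. Finally, $[F^\ell,F^\ell]$ does not depend on the orders. This proves (7).

For the last assertion take $k_0=2c+1$. Then $\ell$ vanishes on all permitted directions, and Lemma 2 is not needed. In the lower bound, omit the first $k_0$ terms of $\theta$, which changes $\Sigma$ by a bounded amount. □

### 8.4 Proof of Proposition 2

(a) With a complete noise graph, $X$ can always be cancelled by $\Delta=-\Gamma T\Phi$. The hypothesis thus says that $Y=0$ implies $\Gamma_{ji}=0$ over the field of rational functions. Hence, for a nonzero polynomial $p$, the product $p\Gamma_{ji}$ is a polynomial combination of the entries of $Y$. This convolution identity also holds for polynomially growing sequences. For a direction in Definition 1 it gives $p\Gamma_{ji}=0$, and causality implies $\Gamma_{ji}=0$.

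(b) Here $X=T(\Gamma T\Phi+\Delta)T^*$. If $X+X^*=0$, then $Z=H^{-1}\Gamma TH\Lambda$ satisfies $(Z+Z^*)_{bl}=0$ for $(b,l)\notin\mathcal B$. Since $Z$ is strictly causal, these entries of $Z$ vanish, and so do those of $\Gamma T\Phi$. Finiteness of $V_{\mathcal L}$ means that $\Gamma_{ji}$ is a rational combination of these entries of $\Gamma T\Phi$ and the entries of $Y$. The conclusion follows as in (a). □

### 8.5 Proof of Proposition 3

Every linear functional of $(X,Y)$ can be written as

$$\operatorname{tr}[M^*T(\Gamma\Psi+\Delta T^*)]+\operatorname{tr}[M_r^*T\Gamma TR\Phi_r], \tag{19}$$

where $M$ is supported on $\mathcal S\times\mathcal S$ and $M_r$ on the rows in $\mathcal S$. Its squared dual norm with respect to (6) is

$$\operatorname{tr}[\Psi M\Psi M^*]+\operatorname{tr}[\Psi M_r\Phi_rM_r^*].$$

By duality, $V_{\mathcal S}$ is the smallest such norm among the functionals that equal $\Gamma_{ji}$ for all $(\Gamma,\Delta)$.

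Put $\zeta=T^*(MTv+M_rr)$. Since $Tv=w-TRr$, this is a bijection from the pairs $(M,M_r)$ onto the elements of $\mathcal H^L$ with support in $\mathcal S$. The squared norm becomes $\|\zeta\|_\Phi^2$, and (19) becomes

$$\sum_{(b,a)\in\mathcal E}\Gamma_{ba}\langle w_a,\zeta_b\rangle+\sum_{(b,l)\in\mathcal B}\Delta_{bl}\langle\eta_l,\zeta_b\rangle.$$

This equals $\Gamma_{ji}$ identically if and only if $\zeta$ is an instrument vector. □

### 8.6 Proof of Theorem 2

Let $\mathcal Z=\mathcal L\setminus\mathcal S$ and $\Xi=[\,I\ \ G_{\mathcal{SZ}}\,]$, so that $T_{\mathcal{SL}}=(I-G_{\mathcal{SS}})^{-1}\Xi$. The rows of $\Gamma$ in $\mathcal Z$ vanish. Consequently

$$\begin{aligned}(I-G_{\mathcal{SS}})X(I-G_{\mathcal{SS}})^*&=\Gamma_{\mathcal{SL}}T\Phi\Xi^*+\Delta_{\mathcal{SS}}+G_{\mathcal{SZ}}\Delta_{\mathcal{ZZ}}G_{\mathcal{SZ}}^*,\\ (I-G_{\mathcal{SS}})Y&=\Gamma_{\mathcal{SL}}TR.\end{aligned}$$

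For $k\in\mathcal Z$, row $k$ of $T\Phi\Xi^*$ is $\Phi_{kk}G_{\mathcal Sk}^*$, and row $k$ of $TR$ is zero. The term with the diagonal matrix $\Delta_{\mathcal{ZZ}}$ can thus be absorbed by adding $G_{bk}\Delta_{kk}/\Phi_{kk}$ to $\Gamma_{bk}$. This leaves $\Gamma_{ji}$ unchanged.

The equations $X=0$ and $Y=0$ now separate by rows, and $\Delta_{\mathcal{SS}}$ absorbs the entries in $\mathcal B$. With $\mathcal S_j=\{l\in\mathcal S:(j,l)\notin\mathcal B\}$, row $j$ reads

$$\Gamma_{j\mathcal P_j}\,\Omega=0,\qquad\Omega=\big[\,(T\Phi\Xi^*)_{\mathcal P_j\mathcal S_j}\ \ \ T_{\mathcal P_j\mathcal R}\,\big].$$

Hence $V_{\mathcal S}$ is finite precisely when deleting row $i$ lowers the rank of $\Omega$.

Give the added edges $k'\to m$ and $l'\to k'$ the weights $\Phi_{mk}$ and $\overline{G_{lk}}$. Then $\Omega$ is the transfer matrix from $\mathcal Y_j$ to $\mathcal P_j$ in the extended graph. For independent indeterminate edge weights, the rank of such a matrix equals the maximum number of vertex-disjoint paths (van der Woude, 1991; Hendrickx et al., 2019). A nonzero polynomial in the independent variables $(G,\bar G,\Phi)$ cannot vanish on an open set of complex matrices $G$ and Hermitian matrices $\Phi$ with the prescribed patterns. The same ranks therefore hold for generic values, which proves the equivalence with (9).

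If (9) fails, there is a strictly causal real polynomial row $a$, supported on $\mathcal P_j$, with $a_i\ne0$ and $a_{\mathcal P_j}\Omega=0$. Let $G'$ be $G$ with $\varepsilon a$ added to row $j$. Since $aTR=0$, the matrix $T_{\mathcal{SR}}$ is unchanged. Keep $\Phi_{\mathcal{ZZ}}$, and put

$$\Phi'_{\mathcal{SS}}=(I-G'_{\mathcal{SS}})\Psi_{\mathcal{SS}}(I-G'_{\mathcal{SS}})^*-G'_{\mathcal{SZ}}\Phi_{\mathcal{ZZ}}(G'_{\mathcal{SZ}})^*.$$

This leaves $\Psi_{\mathcal{SS}}$ unchanged. The matrix $\Phi'$ differs from $\Phi$ only in row and column $j$. For $l\in\mathcal S_j$ we have $\Phi'_{jl}=-\varepsilon(aT\Phi\Xi^*)_l=0$, so the noise graph is respected. Stability and positive definiteness are retained for small $\varepsilon$. □

### 8.7 Proof of Theorem 3

The cost is strictly convex. There is therefore a unique optimal instrument vector $\zeta^\circ$ with support in $\mathcal A$. By Proposition 3, (12) holds with $\mathcal S^\circ$ equal to its support.

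Outside an algebraic subset, Cramer's rule expresses $\zeta^\circ$ rationally in the real and imaginary parts of the values, with degrees bounded by a polynomial in $L$. Each coefficient that determines the support is either identically zero or generically nonzero. So the support is generically constant. By the Schwartz–Zippel lemma (Schwartz, 1980), exact computation at random integer values of polynomial bit length returns this support with high probability. Positivity is ensured by drawing the diagonal entries of the spectra from a sufficiently high range.

*Proof of (13).* Put $\mathcal S=\mathcal A\cap(\mathcal K\cup\mathcal P_{\mathcal K})$ and $\mathcal Z=\mathcal L\setminus\mathcal A$. Write $\mathcal H_{\mathcal S}=\operatorname{span}(w_{\mathcal S},r)$, define $\mathcal H_{\mathcal A}$ likewise, and let

$$\mathcal X_b=\operatorname{span}\{w_a,\eta_l:(b,a)\in\mathcal E,\ (b,l)\in\mathcal B\}.$$

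Setting the rows of $\zeta^\circ$ outside $\mathcal K$ to zero does not increase the cost, since $\Phi$ does not couple $\mathcal K$ to its complement. The support stays in $\mathcal A$, since an unavailable node and its out-neighbors belong to the same component. By uniqueness, these rows are already zero.

Generically $I-G_{\mathcal{ZZ}}$ is invertible. Then $\mathcal H_{\mathcal A}$ is spanned by $r$ and the abstracted noises

$$\tilde v=v_{\mathcal A}+G_{\mathcal{AZ}}(I-G_{\mathcal{ZZ}})^{-1}v_{\mathcal Z}.$$

For $b\in\mathcal A\cap\mathcal K$, the immersed equation of node $b$ shows that $\tilde v_b\in\mathcal H_{\mathcal S}\cap\operatorname{span}(v_{\mathcal K})$. The other entries of $\tilde v$, as well as $r$, are orthogonal to $v_{\mathcal K}$. Thus the projection of $\operatorname{span}(v_{\mathcal K})$ onto $\mathcal H_{\mathcal A}$ lies in $\mathcal H_{\mathcal S}$.

For $b\in\mathcal K$ we have $\mathcal X_b\subseteq\mathcal H_{\mathcal S}+\operatorname{span}(v_{\mathcal K})$. Projecting every $\zeta_b^\circ$ onto $\mathcal H_{\mathcal S}$ therefore preserves the constraints of Definition 3. It also preserves linear relations between the rows, and does not increase the cost. The result has support in $\mathcal S$, which proves (13).

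*Situation (a).* Here $\mathcal K=\{j\}$, so only $\zeta_j^\circ$ is nonzero. Hence $[(I-G)^*\zeta^\circ]_k\ne0$ for all $k\in\{j\}\cup\mathcal P_j$.

*Situation (b).* Now $(w,\eta)$ is a basis of $\mathcal H$ whenever $I-G$ is invertible. The constraints are independent, so the rational function $\zeta^\circ$ is also defined at $G=0$.

Optimality implies $(\Phi\zeta^\circ)_b\in\mathcal X_b$. Since $V_{\mathcal L}=\sum_b\langle(\Phi\zeta^\circ)_b,\zeta_b^\circ\rangle$, the coefficient of $w_i$ in $(\Phi\zeta^\circ)_j$ equals $V_{\mathcal L}$. At $G=0$, let $y_b$ be the coefficient of $r_i$ in the expansion of $\zeta_b^\circ$ in $(v,r)$. Among the generators of the spaces $\mathcal X_b$, $b\in\mathcal K$, only $w_i\in\mathcal X_j$ contains $r_i$. Therefore

$$y_b=V_{\mathcal L}\,(\Phi_{\mathcal{KK}}^{-1})_{bj},\qquad b\in\mathcal K.$$

These entries are generically nonzero, as is seen by retaining only one path from $j$ to $b$ in the noise graph. So $\mathcal K\subseteq\mathcal S^\circ$.

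For $k\in\mathcal P_b\setminus\mathcal K$ with $b\in\mathcal K$, take $G_{bk}$ small and nonzero, and all other modules zero. Then $[(I-G)^*\zeta^\circ]_k=-\overline{G_{bk}}\,\zeta_b^\circ\ne0$, so that $k\in\mathcal S^\circ$. □

### 8.8 Proof of Theorem 4

Row $j$ of $(I-G)T=I$ determines $G_{j\mathcal P_j}$ from $T_{\mathcal S_d\mathcal L}$, because $T_{\mathcal P_j\mathcal L}$ has full row rank. Proposition 2(a) gives first-order identifiability. The first inequality in (14) follows from Proposition 3.

We use the following standard fact (Greenbaum, 1997). For a positive definite system with condition number at most $\kappa$, the error in energy norm does not increase under conjugate gradient steps, and after $d$ steps it is at most $2\lambda^d$ times the initial error. Using polynomial approximation to obtain spatial decay goes back to Demko et al. (1984).

*Localizing the equations.* Write $V=V_{\mathcal L}$, and let $\zeta^\circ$ be optimal for $\mathcal L$. Let $\zeta^{(0)}$ be the instrument vector whose only nonzero row is row $j$ and lies in $\mathcal X_j$. This row has minimal norm among all admissible rows $\zeta_j$, so $\|\zeta^{(0)}\|_\Phi^2\le\kappa V$.

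Let $\Pi$ project row $b$ onto $\mathcal X_b^\perp$, for every $b$. Minimize the cost over $\zeta^{(0)}+\operatorname{range}\Pi$ by conjugate gradients. After $d$ steps we have an instrument vector $\zeta$ in $\operatorname{span}\{(\Pi\Phi)^k\zeta^{(0)}:0\le k\le d\}$ with

$$\|\zeta-\zeta^\circ\|_\Phi\le2\lambda^d\sqrt{\kappa V},\qquad\|\zeta\|_\Phi^2\le\kappa V. \tag{20}$$

Its rows vanish outside $\mathcal K_d$ and belong to $\sum_{c\in\mathcal K_d}\mathcal X_c$.

*Localizing the instruments.* Each nonzero row has the form $\zeta_b=yw+sv$, where $y$ is supported on $\mathcal P_{\mathcal K_d}$ and $s\Phi$ is supported on $\mathcal K_{d+1}$. From $w=T(v+r)$ and $\Phi\le\mu\Phi_r$,

$$\|sv\|\le\|(yT+s)v\|+\sqrt\mu\,\|yTr\|\le\sqrt{1+\mu}\,\|\zeta_b\|.$$

Apply $d$ conjugate gradient steps, starting from zero, to recover $s$ from $s\Phi$. This gives a row $s'$ supported on $\mathcal K_{2d+1}$ with $\|(s-s')v\|\le2\lambda^d\|sv\|$. The part $\tau$ of $s$ outside $\mathcal K_{2d+1}$ is a coordinate projection of $s-s'$. Hence

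$$\|\tau v\|\le2\sqrt\kappa\,\lambda^d\|sv\|.$$

Define

$$\tilde\zeta_b=\zeta_b-\tau v+\tau\Phi\Phi_r^{-1}r.$$

The correction is orthogonal to all node signals, and to $\eta_l$ for $(b,l)\in\mathcal B$. Thus $\tilde\zeta$ is an instrument vector. Its support lies in $\mathcal S_d$, because $v_l\in\mathcal H_{\mathcal S_d}$ for $l\in\mathcal K_{2d+1}$ by (1). The correction has squared norm at most $(1+\mu)\|\tau v\|^2$. Summing over $b$ gives

$$\|\tilde\zeta-\zeta\|_\Phi^2\le4\kappa^2(1+\mu)^2\lambda^{2d}\|\zeta\|_\Phi^2\le4\kappa^3(1+\mu)^2\lambda^{2d}V.$$

Together with (20), this yields $\|\tilde\zeta-\zeta^\circ\|_\Phi^2\le16\kappa^3(1+\mu)^2\lambda^{2d}V$. Optimality of $\zeta^\circ$ implies $\|\tilde\zeta\|_\Phi^2=V+\|\tilde\zeta-\zeta^\circ\|_\Phi^2$, and (14) follows from Proposition 3. □
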